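# Coordinating guiding vector fields on cycle graphs are string stable on paths but can amplify errors on surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinating guiding vector field of Yao, Garcia de Marina, Sun and Cao brings any fixed number $N$ of robots into formation on paths or surfaces. We ask whether the transient error of each robot stays under control as $N$ grows. We consider single-integrator robots on a cycle graph, and parametrizations whose derivatives are bounded by $M$.

On paths the answer is yes, for every $M$ and all positive gains: the largest individual error never exceeds its initial value by more than a factor independent of $N$. On surfaces the answer is no. For large $M$, the worst-case factor is $N^{1/2-\Theta(1/M)}$. For any given common gains, this growth occurs on one fixed terrain, where robots that start exactly on the surface, with spacing errors that vanish as $N\to\infty$, develop errors of a fixed size. Uniform bounds return if $M$ is small, or if the coordinates are orthogonal, the gains isotropic, and the speed and initial errors small.

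## I. Introduction

A multi-robot algorithm is usually called scalable when the workload of each robot does not grow with the team. A large team needs more than this. Safety margins are set robot by robot, so many small errors must not be able to gather in one place. A global convergence theorem does not exclude this, since its constants may depend on the number of robots.

This paper studies that question for the coordinating guiding vector field of [1]. Each robot carries one virtual coordinate on a path, or two on a surface, and these coordinates respond both to the neighbors and to the robot's own position. The convergence theorems of [1] for paths and for surfaces have the same form. We show that the two cases behave very differently in large teams.

### A. Related work

Guiding vector fields with a virtual coordinate were developed for one robot in [2], for teams on paths in [3], and for teams on surfaces in [1]. Recent extensions treat curvature constraints and collision avoidance [4], and paths in relative coordinates [5]. On a cycle graph, the Lyapunov function of [1] bounds the amplification of the largest individual error by a multiple of $\sqrt N$. We know of no better published bound for this field, and of no lower bound that grows with $N$.

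Stability that is uniform in $N$ is known as string stability [6]. The case for measuring it in the maximum norm is made in [7]. Passivity gives estimates for sums of squares [8], whereas maximum-norm estimates for nonlinear networks usually rest on small-gain or contraction conditions [9], [10]. Our result on paths imposes no such condition.

Our tools come from parabolic regularity theory. Real scalar parabolic equations in divergence form with measurable coefficients have Hölder continuous solutions [11], [12]. With complex coefficients, solutions can be unbounded. Mooney [13] constructed spiraling self-similar examples, as singular as the energy estimate allows, in two or more space dimensions. Auscher, Egert and Kosmala [14] recently obtained unbounded solutions in one space dimension. We need a periodic, quantitative example of this kind, and build it from the spiraling ansatz of [13]. The existence of such singularities is not claimed as new. We also use the compactness method of Avellaneda and Lin [15], compensated compactness [16], and Widman's hole-filling argument [17].

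### B. Contributions

For single-integrator robots on a cycle graph, with parametrizations of slope at most $M$, we prove the following.

1. On paths, the field is globally string stable for all gains. The path-following errors also decay at a rate independent of $N$ (Theorem 1).
2. On surfaces, the amplification is at most of order $N^{1/2-c/M}$ for $M\ge1$. For large $M$, a fixed terrain achieves the order $N^{1/2-C/M}$. Here $c$ and $C$ are absolute constants (Theorems 2 and 3).
3. Parametrizations of small slope are string stable. So are the sphere and the tori of [1], for isotropic gains, low speeds and small errors (Theorem 4).

Section II recalls the field. Sections III and IV treat paths and surfaces, respectively. Section V gives conditions that restore string stability on surfaces, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

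The subscript $i$ labels a robot, and $v^{(a)}$ is the $a$-th entry of a vector $v$. We write $|\cdot|$ for the Euclidean norm and its operator norm. The letter $A$ denotes absolute constants. The letters $C,c$ denote positive constants that may depend on the slope bound, the gain bounds and the number of parameters, but never on $N$. All three may change from line to line.

### B. The coordinating guiding vector field on a cycle graph

There are $N\ge3$ robots, indexed modulo $N$. Robot $i$ communicates with Robots $i\pm1$, as in all simulations of [1]. It has a position $p_i\in\mathbb R^n$, virtual coordinates $w_i\in\mathbb R^m$, and a $C^2$ parametrization $f_i:\mathbb R^m\to\mathbb R^n$. The case $m=1$ is a path and $m=2$ is a surface. Given a reference configuration $w_1^*,\dots,w_N^*$, define

$$\Phi_i:=p_i-f_i(w_i),\qquad y_i:=(w_{i+1}-w_i)-(w_{i+1}^*-w_i^*).$$

These are the path-following (or surface-convergence) error and the coordination error. With $J_i:=Df_i(w_i)$, the integral curves of the field of [1] satisfy

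$$\dot p_i=J_i\omega-K_i\Phi_i,\qquad \dot w_i=\omega+J_i^\top K_i\Phi_i+k_c(y_i-y_{i-1}).\tag{1}$$

Here $\omega\in\mathbb R^m$ is the desired parametric velocity. We use the same coupling gain $k_c>0$ for all parameters.

**Assumption 1.** The slopes satisfy $|Df_i|\le M$ everywhere, and the gains $K_i$ are diagonal with entries in $[k_-,k_+]$, where $k_->0$.

Put $\Lambda:=\sqrt{1+M^2}$, $e_i:=(y_i,\Phi_i)$ and $\|e\|_\infty:=\max_i|e_i|$.

### C. Error dynamics

Rescaling time divides $K_i$ and $\omega$ by $k_c$, so we take $k_c=1$ in all calculations. Let $s_i:=\dot w_i-\omega$, $u_i:=y_i-y_{i-1}$ and $\Psi_i:=K_i\Phi_i$. Then

$$\dot y_i=s_{i+1}-s_i,\qquad \dot\Phi_i=-\Psi_i-J_is_i,\qquad s_i=u_i+J_i^\top\Psi_i.\tag{2}$$

With $q_i:=\frac12\Phi_i^\top K_i\Phi_i$ and $d_i:=|s_i|^2+|\Psi_i|^2$, it follows that

$$u_i\cdot s_i=\dot q_i+d_i,\qquad |u_i|^2\le\Lambda^2d_i.\tag{3}$$

Let $V_i:=\frac12|y_i|^2+q_i$. The sum $\sum_iV_i$ is the Lyapunov function of [1], and its derivative is $-\sum_id_i$. Hence solutions exist for all $t\ge0$, and

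$$\|e(t)\|_\infty\le C\sqrt N\,\|e(0)\|_\infty.\tag{4}$$

## III. String stability on desired paths

### A. Mathematical problem formulation

The bound (4) allows the energy of the whole team to collect on a few robots. The question is whether the dynamics can actually do this.

**Problem 1 (String stability).** Decide whether there is a constant $C$ such that, for every $N$, all solutions of (1) satisfy

$$\|e(t)\|_\infty\le C\|e(0)\|_\infty,\qquad t\ge0.\tag{5}$$

If there is none, determine how the best constant grows with $N$.

### B. Stability analysis

Plain consensus satisfies (5) by the maximum principle. That argument does not apply to (2), where the entries of $J_i$ can change sign as the path turns. The conclusion nevertheless holds.

**Theorem 1 (String stability on paths).** *Let $m=1$. Under Assumption 1, there are $C>0$ and $\gamma=\gamma(M)>0$ such that, for every $N$, every solution of (1) satisfies (5) and*

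$$\max_i|\Phi_i(t)|\le C(1+t)^{-\gamma/2}\|e(0)\|_\infty.\tag{6}$$

*Proof.* See Appendix C. ∎

The paths may be different, open or self-intersecting. The reference configuration and the initial errors are arbitrary.

## IV. Error amplification on surfaces

### A. The role of the second virtual coordinate

The following informal calculation explains why $m$ matters. If the errors vary slowly, then $\Psi_i\approx-J_is_i$, so $(I+J_i^\top J_i)s_i\approx u_i$. Treating the robot index as a continuous variable $x$ gives

$$y_t=\big((I+J^\top J)^{-1}y_x\big)_x.\tag{7}$$

On a path this is a scalar diffusion equation. On a surface it is a system, whose principal directions depend on where each robot is. The surface can then rotate the error vectors so that diffusion concentrates them.

### B. The worst-case amplification

**Theorem 2 (Upper bound).** *There is an absolute constant $c_0>0$ such that, for every $m$ and under Assumption 1, all solutions of (1) satisfy*

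$$\|e(t)\|_\infty\le CN^{1/2-c_0/\Lambda}\|e(0)\|_\infty,\qquad t\ge0.\tag{8}$$

*Proof.* See Appendix C. ∎

For the lower bound we use a *terrain* in its usual coordinates, $f(w)=(w,h(w))\in\mathbb R^3$ with $w\in\mathbb R^2$. The team is asked to move in line abreast with unit spacing.

**Theorem 3 (Amplification on a fixed terrain).** *There is an absolute constant $C_1\ge1$ with the following property. Fix $M\ge8C_1$, gains $k_c$ and $K_i\equiv K$, and $\omega=(\nu,0)$ with $\nu>0$. Then there are a $C^2$ terrain $f$, with $|Df|\le M$ and bounded second derivatives, and constants $C,\delta,N_0>0$ depending on these data, such that the following holds. For every $N\ge N_0$, system (1) with $f_i\equiv f$ and $w_i^*=(0,i)$ has a solution with*

$$\Phi_i(0)=0,\qquad |y_i(0)|\le CN^{-1/2+C_1/M}\qquad\text{for all }i,$$

*and*

$$\sup_{t\ge0}\max_i|\Phi_i(t)|\ge\delta,\qquad \sup_{t\ge0}\max_i|y_i(t)|\ge\delta.$$

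*Proof.* See Appendix E. ∎

This terrain satisfies the assumptions of [1, Theorem 2], so the errors of each of these teams eventually vanish. What fails is uniformity in $N$.

Fix common gains, $m=2$ and $n=3$. Let $G(N,M)$ be the supremum of $\|e(t)\|_\infty/\|e(0)\|_\infty$ over all surfaces of slope at most $M$, all $\omega$ and $w^*$, all solutions with $e(0)\ne0$, and all $t\ge0$.

**Corollary 1.** *For $M\ge8C_1$ and all sufficiently large $N$,*

$$cN^{1/2-C_1/M}\le G(N,M)\le CN^{1/2-c_0/(2M)}.$$

*Proof.* Combine Theorems 2 and 3, using $\Lambda\le2M$. ∎

Thus the exponent $1/2$ in (4) can be lowered for each fixed slope, but no smaller exponent works for all slopes.

## V. Recovering string stability on surfaces

The proof of Theorem 1 only needs each virtual coordinate to satisfy its own approximate version of (3). Two classes of surfaces have this property.

**Theorem 4.** *Let $m$ be arbitrary and let Assumption 1 hold.*

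1. *There is $M_0>0$, depending only on $m$ and the gain bounds, such that (5) and (6) hold for all solutions if $M\le M_0$.*
2. *Suppose that $K_i=k_iI$. Suppose also that each $\partial f_i/\partial w^{(a)}$ is a multiple of $E_{ia}(w)$, where $E_{i1},\dots,E_{im}$ are orthonormal $C^1$ fields with $|DE_{ia}|\le B$. Then there is $\delta_0>0$, independent of $N$, such that (5) and (6) hold whenever $|\omega|\le\delta_0$ and $\|e(0)\|_\infty\le\delta_0$.*

*Proof.* See Appendix C. ∎

**Example 1.** Up to a translation and the order of the parameters, the sphere and the tori of [1] have the form

$$f(w)=\big((r_0+r_1\cos w^{(1)})\cos w^{(2)},\ (r_0+r_1\cos w^{(1)})\sin w^{(2)},\ r_1\sin w^{(1)}\big).$$

Part 2 applies with $E_1=r_1^{-1}\partial f/\partial w^{(1)}$ and $E_2=(-\sin w^{(2)},\cos w^{(2)},0)$.

**Remark 1.** Replacing $f(w)$ by $f(\epsilon w)$ is suggested in [1] as a way to avoid actuator saturation. By Part 1, a sufficiently small $\epsilon$ also makes every surface of bounded slope string stable.

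**Remark 2.** All four theorems also hold for the open chain obtained by deleting the edge $(N,1)$. Reflecting a solution on the chain gives a solution on the $2N$-cycle, which yields the upper bounds. The solutions in Appendix E are symmetric under $i\mapsto N+1-i$, so they have $y_N\equiv0$ and also solve the chain equations.

## VI. Conclusion and future work

On cycle graphs, the coordinating guiding vector field is string stable on all paths of bounded slope. A second virtual coordinate allows a steep surface to amplify individual errors by almost the full factor $\sqrt N$ that the Lyapunov function permits.

Several questions remain. i) The constants in the upper bounds come from a compactness argument and are not explicit. ii) The terrain in Theorem 3 is designed for the given gains and speed. We do not know whether a smooth periodic parametrization, such as a torus at high speed, can cause unbounded amplification. iii) Other graphs and constant-speed vehicle models are not covered.

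## Appendix A: Energy estimates

Extend the solution periodically to $i\in\mathbb Z$. In Appendices A and B, we regard (2) as a linear system with arbitrary continuous coefficients $|J_i(t)|\le M$. It is invariant under adding the same constant vector to all $y_i$.

For weights $\varphi_i(t)$, summation by parts and (3) give

$$\frac{d}{dt}\sum_i\varphi_iV_i+\sum_i\varphi_id_i=\sum_i\dot\varphi_iV_i-\sum_i(\varphi_i-\varphi_{i-1})\,s_i\cdot y_{i-1}.\tag{9}$$

Let $Q_R:=\{|i|\le R\}\times[-R^2,0]$, and write $\langle\cdot\rangle_R$ for the mean over $Q_R$.

**Lemma 1.** *(a) For $R\ge1$, $0\le t\le R^2$ and any $i_0$,*

$$\sum_{|i-i_0|\le R}|e_i(t)|^2\le CR\,\|e(0)\|_\infty^2.$$

*(b) For $R\ge8$ and a solution defined on $[-R^2,0]$,*

$$|e_0(0)|^2+\int_{-R^2/4}^0\sum_{|i|\le R/2}d_i\,dt\le CR\,\langle|e|^2\rangle_R.$$

*Proof.* (a) Take $\varphi_i=\exp(-|i-i_0|/R)$, so that $|\varphi_i-\varphi_{i-1}|\le\frac2R\sqrt{\varphi_i\varphi_{i-1}}$. Young's inequality in (9) gives $\frac d{dt}\sum\varphi_iV_i\le2R^{-2}\sum\varphi_iV_i$. Now use Grönwall's inequality and $\sum\varphi_i\le CR$.

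(b) Take $\varphi_i=\psi_i^2$, where $0\le\psi\le1$ equals $1$ on $Q_{R/2}$ and vanishes for $|i|\ge3R/4$ and at $t=-R^2$. Choose it with $|\psi_i-\psi_{i-1}|\le A/R$ and $|\dot\psi_i|\le A/R^2$. Then $|\varphi_i-\varphi_{i-1}|\le A\psi_i/R+A/R^2$. Since $|s_i|\le C(|e_i|+|e_{i-1}|)$, the right side of (9) is at most

$$\tfrac12\sum_i\varphi_i|s_i|^2+CR^{-2}\sum_{|i|\le R}|e_i|^2.$$

Integrating in time proves the claim. ∎

## Appendix B: A pointwise estimate

Call a solution *$\varepsilon$-separable* if, for all $i$ and $a$, there is a $C^1$ function $q_{ia}(t)$ with $0\le q_{ia}\le q_i$ and

$$u_i^{(a)}s_i^{(a)}\ge\dot q_{ia}+\frac{(u_i^{(a)})^2+(s_i^{(a)})^2}{2\Lambda^2}-\varepsilon d_i.\tag{10}$$

This property is preserved when the solution is multiplied by a constant or a constant is added to $y$.

**Proposition 1.** *In each of the two cases below, there are $R_0$ and $C$ such that, for $R\ge R_0$, solutions of (2) on $[-R^2,0]$ satisfy*

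$$|\Phi_0(0)|^2\le CR^{-2\gamma}\langle|e|^2\rangle_R,\qquad |y_0(0)|^2\le C\max\{1,R^{-2\gamma}\}\langle|e|^2\rangle_R.\tag{11}$$

*(i) The solution is arbitrary and $\gamma=-\frac12+c_0/\Lambda$, with an absolute $c_0\in(0,\frac14]$.*

*(ii) The solution is $\varepsilon_0$-separable and $\gamma=\gamma(M)>0$. Here $\varepsilon_0>0$ depends only on $M$, $m$ and the gain bounds.*

Let $P_r:=(-r,r)\times(-r^2,0)$. We use the following form of the Nash–Moser theorem [11], [12]. Suppose that $Y$ is real, that $Y,Y_x\in L^2(P_{1/4})$, and that $Y_t=(bY_x)_x$ weakly, where $b$ is measurable and $\mu^{-1}\le b\le\mu$. Then

$$\operatorname{osc}_{P_r}Y\le C(\mu)\,r^{\gamma_*}\|Y\|_{L^2(P_{1/4})}\quad\text{for }r\le\tfrac18,$$

with $\gamma_*=\gamma_*(\mu)>0$.

*Proof.* Define $\mathcal E(R):=\big\langle|y-\langle y\rangle_R|^2+|\Phi|^2\big\rangle_R$.

**Step 1: Large-scale limits.** Consider a sequence of solutions with radii $R=R_j\to\infty$, normalized by $\langle y\rangle_R=0$ and $\mathcal E(R)=1$. Their coefficients may depend on $j$. In case (ii), suppose they are $\varepsilon_j$-separable with $\varepsilon_j\to0$.

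Let $Y^j(\cdot,t)$ be piecewise linear with $Y^j(i/R,t)=y_i(R^2t)$. On the cell $(i-1)/R<x<i/R$ we have $Y^j_x=Ru_i$, and we put $S^j:=Rs_i$ and $D^j:=R^2d_i$. By Lemma 1(b), $D^j$ is bounded in $L^1(P_{1/3})$. Hence $Y^j$, $Y^j_x$ and $S^j$ are bounded in $L^2(P_{1/3})$, and $\langle|\Phi|^2\rangle_{R/2}\le CR^{-2}$.

By (2), $Y^j_t$ is the difference quotient, with step $1/R$, of the piecewise linear interpolant of $Rs_i$. It is therefore bounded in $L^2_tH^{-1}_x$ on $P_{1/4}$. The Aubin–Lions lemma gives a subsequence with

$$Y^j\to Y,\qquad Y^j_x\rightharpoonup Y_x,\qquad S^j\rightharpoonup S\qquad\text{in }L^2(P_{1/4}).$$

The limits satisfy $Y_t=S_x$, and their norms are bounded by a constant $C$ that does not depend on the sequence. The step functions with values $y_i$ or $y_{i-1}$ differ from $Y^j$ by at most $|Y_x^j|/R$, so they also converge strongly to $Y$.

Let $0\le\varphi\in C_c^\infty(P_{1/4})$ and $\varphi_i(t):=\varphi(i/R,t/R^2)$. For each entry $a$, summation and integration by parts give

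$$\frac1R\int\sum_i\varphi_iu_i^{(a)}s_i^{(a)}dt=\frac1R\int\sum_i\Big[\tfrac12\dot\varphi_i(y_i^{(a)})^2-(\varphi_i-\varphi_{i-1})s_i^{(a)}y_{i-1}^{(a)}\Big]dt.$$

After rescaling, each term on the right has at most one weakly convergent factor. The limit is therefore

$$\iint\Big[\tfrac12\varphi_t(Y^{(a)})^2-\varphi_xS^{(a)}Y^{(a)}\Big]=\iint\varphi\,S^{(a)}Y_x^{(a)},$$

where the equality follows by testing $Y^{(a)}_t=S^{(a)}_x$ with $\varphi Y^{(a)}$.

The storage terms disappear in the limit. Indeed, $R^{-1}\int\sum\varphi_i\dot q_i\,dt=-R^{-1}\int\sum\dot\varphi_iq_i\,dt=O(R^{-2})$, and the same holds for $q_{ia}$. Thus (3) and weak lower semicontinuity yield

$$S\cdot Y_x\ge\max\{|S|^2,\ \Lambda^{-2}|Y_x|^2\}\quad\text{a.e.}\tag{12}$$

In case (ii), inequality (10) also yields

$$S^{(a)}Y_x^{(a)}\ge\frac{(S^{(a)})^2+(Y_x^{(a)})^2}{2\Lambda^2}\quad\text{a.e., for each }a.\tag{13}$$

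**Step 2: Regularity of the limits.** Let $\mathcal E_Y(r)$ be the variance of $Y$ over $P_r$. We claim that

$$\mathcal E_Y(r)\le C_*r^{2\gamma_*},\qquad r\le\tfrac18,\tag{14}$$

for some $\gamma_*>\gamma$ and $C_*$ independent of the sequence.

In case (ii), (13) means that $S^{(a)}=b_aY^{(a)}_x$ with $(2\Lambda^2)^{-1}\le b_a\le2\Lambda^2$. The Nash–Moser theorem applies to each entry, and we take $\gamma=\gamma_*/2$.

In case (i), replace $Y(x,t)$ and $S(x,t)$ by $Y(x,\Lambda t)$ and $\Lambda S(x,\Lambda t)$. The equation $Y_t=S_x$ is preserved, and (12) gives

$$\mathcal D:=|S|^2+|Y_x|^2\le2\Lambda\,S\cdot Y_x.$$

On a rectangle $U$ with sides comparable to $r$ and $r^2$, we have

$$\iint_U|Y-\bar Y_U|^2\le Ar^2\iint_U\mathcal D,\tag{15}$$

where $\bar Y_U$ is the mean. To see this, compare $Y$ with a smooth weighted spatial mean $\int\psi Y\,dx$ by Poincaré's inequality, and note that this mean has time derivative $-\int\psi'S\,dx$.

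The set $U=P_{2r}\setminus P_r$ is the union of a bottom rectangle and two side rectangles, each of which overlaps the bottom one in measure comparable to $r^3$. So (15) holds for this $U$ as well.

Take a cutoff $\varphi$ that equals $1$ on $P_r$ and vanishes near the bottom and sides of $P_{2r}$. Test the equation with $\varphi(Y-\bar Y_U)$. The boundary term at $t=0$ has a favorable sign, so

$$\iint_{P_r}S\cdot Y_x\le A\iint_U\big(r^{-2}|Y-\bar Y_U|^2+|S|^2\big)\le A\iint_U\mathcal D.$$

Hence $\iint_{P_r}\mathcal D\le A_1\Lambda\iint_U\mathcal D$ for an absolute $A_1\ge1$. Equivalently,

$$\iint_{P_r}\mathcal D\le\Big(1+\frac1{A_1\Lambda}\Big)^{-1}\iint_{P_{2r}}\mathcal D.$$

Iterating from the radius $1/(4\sqrt\Lambda)$ gives $\iint_{P_r}\mathcal D\le Cr^{1/(A_1\Lambda)}$. By (15), we obtain (14) with $2\gamma_*=-1+1/(A_1\Lambda)$. Undoing the time change affects only $C_*$. We take $c_0=1/(4A_1)$.

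**Step 3: Iteration.** Fix $\theta\le1/8$ with $C_*\theta^{2\gamma_*}<\theta^{2\gamma}$. There are $R_0\ge8/\theta$ and, in case (ii), $\varepsilon_0>0$ such that

$$\mathcal E(\theta R)\le\theta^{2\gamma}\mathcal E(R)\qquad\text{for all }R\ge R_0.\tag{16}$$

Otherwise, normalized counterexamples would form a sequence as in Step 1. Along a subsequence we would have $\mathcal E(\theta R_j)\to\mathcal E_Y(\theta)<\theta^{2\gamma}$, a contradiction.

Let $r_l:=\theta^lR$, and let $r_*$ be the first of these radii below $R_0$. Down to $r_*$, (16) gives $\mathcal E(r_l)\le\theta^{2l\gamma}\langle|e|^2\rangle_R$. Moreover, $|\langle y\rangle_{r_{l+1}}-\langle y\rangle_{r_l}|^2\le C\mathcal E(r_l)$. Since $\gamma\neq0$, summing a geometric series yields

$$\mathcal E(r_*)\le CR^{-2\gamma}\langle|e|^2\rangle_R,\qquad|\langle y\rangle_{r_*}|^2\le C\max\{1,R^{-2\gamma}\}\langle|e|^2\rangle_R.$$

Lemma 1(b), applied to $(y-\langle y\rangle_{r_*},\Phi)$ at the radius $r_*\in[8,R_0)$, now gives (11). ∎

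## Appendix C: Proofs of Theorems 1, 2 and 4

First, every $\varepsilon_0$-separable solution satisfies (5) and (6). For $t\le R_0^2$, this follows from Lemma 1(a). For $t\ge R_0^2$, translate $(i,t)$ to the origin and take $R=\sqrt t$. Lemma 1(a) bounds $\langle|e|^2\rangle_R$ by $C$ times the squared initial error, and Proposition 1(ii) applies. The estimate at time $t$ uses separability only on $[0,t]$.

*Proof of Theorem 1.* If $m=1$, then (3) implies (10) with $q_{i1}=q_i$ and $\varepsilon=0$. ∎

*Proof of Theorem 2.* Take $R=\min\{\sqrt t,N\}$. If $R<R_0$, use Lemma 1(a) or (4). Otherwise $\langle|e|^2\rangle_R$ is again at most $C$ times the squared initial error. This follows from Lemma 1(a) if $R=\sqrt t$, and from the monotonicity of $\sum_{i=1}^NV_i$ if $R=N$. Proposition 1(i) gives (8). ∎

*Proof of Theorem 4.* For Part 1, note that $|u_i-s_i|^2\le M^2d_i$. The identity $2us=u^2+s^2-(u-s)^2$ then gives (10) with $q_{ia}=0$ and $\varepsilon=M^2/2$. Apply Proposition 1(ii) with slope bound $1$, and take $M_0=\min\{1,\sqrt{2\varepsilon_0}\}$.

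For Part 2, drop the index $i$ and write $\partial f/\partial w^{(a)}=l_aE_a$, so that $|l_a|\le M$. Put $\phi_a:=E_a\cdot\Phi$ and $q_a:=k\phi_a^2/2$. Orthogonality and (2) give

$$\dot\phi_a=-k\phi_a-l_as^{(a)}+\dot E_a\cdot\Phi,\qquad s^{(a)}=u^{(a)}+kl_a\phi_a.$$

Therefore

$$u^{(a)}s^{(a)}=\dot q_a+(s^{(a)})^2+k^2\phi_a^2-k\phi_a\dot E_a\cdot\Phi.$$

The last term is at most $B|\dot w|d/k$ in modulus, and $(u^{(a)})^2\le\Lambda^2\big((s^{(a)})^2+k^2\phi_a^2\big)$. Also $|\dot w|\le|\omega|+C\|e\|_\infty$. So there is $\delta_1>0$ such that the solution is $\varepsilon_0$-separable as long as $|\omega|$ and $\|e\|_\infty$ are at most $\delta_1$.

Take $\delta_0=\delta_1/(2C)$, with $C\ge1$ from (5). By (5) and continuity, $\|e\|_\infty$ never reaches $\delta_1$. ∎

## Appendix D: A focusing solution on the circle

**Lemma 2.** *There is an absolute $A_0\ge1$ with the following property. For $0<\eta\le\frac18$ and $\alpha:=\frac12+\eta$, there are $\tau_0>0$ and smooth functions $\zeta,\mu:(\mathbb R/\mathbb Z)\times[-\tau_0,0)\to\mathbb C$, even in $x$, such that*

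$$\zeta_{xx}=\mu\,\zeta_t,\qquad\operatorname{Re}\mu\ge3,\qquad|\mu|\le A_0/\eta.\tag{17}$$

*Moreover, with $\ell:=(x^2+|t|)^{1/2}$ for $|x|\le\frac12$, and with constants depending on $\eta$,*

$$|\partial_x^j\partial_t^l\zeta|\le C_{jl}\,\ell^{\alpha-j-2l},\qquad|\zeta_t|\ge c\,\ell^{\alpha-2}.\tag{18}$$

*Proof.* **Step 1: The profile.** Put $\beta_0:=\arccos(\alpha/2)\in[1,\pi/2]$ and $\lambda:=2e^{\mathrm i\beta_0}$. Then $\operatorname{Re}\lambda=\alpha$ and $\lambda^2-\lambda=2\eta\lambda-4$.

Fix two smooth real functions on $[0,\infty)$, independent of $\eta$:

- $\chi$ satisfies $|\chi(X)|\le X$, equals $-X$ on $[0,1]$, and equals $X$ on $[2,\infty)$;
- $\vartheta$ satisfies $\vartheta(0)=0$ and $0<\vartheta\le1$ elsewhere, and equals $1$ on $[2,\infty)$.

Let $\kappa:=\kappa_0\eta$, where the absolute constant $\kappa_0\in(0,1]$ is chosen below. Define

$$\beta:=\beta_0\vartheta,\qquad\rho:=(1+\kappa\chi)^{-1},\qquad W:=-\lambda\rho\,e^{-\mathrm i\beta}.$$

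For $\tau>0$, set

$$z(x,\tau):=z_*\,\tau^{\lambda/2}\exp\int_0^{x^2/\tau}\frac{\lambda+W(X)}{2X}\,dX,$$

with a constant $z_*\ne0$. This function is smooth because $W(0)=-\lambda$. Write $X=x^2/\tau$. Differentiation gives $xz_x=(\lambda+W)z$ and $z_\tau=-Wz/(2\tau)\neq0$. Hence $z_{xx}=-\mu_0z_\tau$, where

$$\frac X2\mu_0=\frac{2XW'}W+W+2\lambda-1+\frac{\lambda^2-\lambda}W.\tag{19}$$

The right side vanishes at $X=0$ and has derivative bounded by $A$ on $[0,2]$. For $X\ge2$ we have $W=-2/(1+\kappa X)$, so its modulus is at most $AX$. Thus $|\mu_0|\le A$.

**Step 2: Positivity.** Taking real parts in (19), and using $\rho^{-1}-\rho=\kappa\chi(1+\rho)$, gives

$$\frac X4\operatorname{Re}\mu_0=\eta(1-\cos\beta)+\kappa\,\Xi,\tag{20}$$

where

$$\Xi:=\chi(1+\rho)\cos(\beta_0-\beta)-X\chi'\rho-\eta\chi\cos\beta.$$

We check three ranges.

- On $[0,1]$, we have $\Xi/X=\rho+\eta\cos\beta-(1+\rho)\cos(\beta_0-\beta)$. This equals $1+\eta-\alpha=\frac12$ at $X=0$ and has an absolute Lipschitz bound. So $\Xi\ge X/4$ on $[0,X_1]$ for an absolute $X_1>0$.
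- On $[X_1,2]$, the quantity $1-\cos\beta$ has a positive absolute lower bound, and $|\Xi|\le A$. For small $\kappa_0$, the right side of (20) is at least $\kappa/2\ge\kappa X/4$.
- On $[2,\infty)$, we have $\Xi=X(1-\eta\cos\beta_0)\ge X/4$.

Therefore $\operatorname{Re}\mu_0\ge\kappa$ everywhere.

For a suitable $z_*$, direct integration gives

$$z=\kappa|x|^\lambda+\tau|x|^{\lambda-2}\qquad\text{for }x^2\ge2\tau.\tag{21}$$

Thus $z$ is smooth and $z_\tau\ne0$ on $\{\tau\ge0\}\setminus\{(0,0)\}$. Since $z(rx,r^2\tau)=r^\lambda z(x,\tau)$ for $r>0$, bounds of the form (18) follow by scaling.

**Step 3: Periodization.** We choose a smooth $z_0:(0,1)\to\mathbb C$ that is symmetric about $\frac12$, equals $x^\lambda$ on $(0,\frac14]$, and has $z_0''\ne0$ everywhere.

To construct it, extend $z_0''$ to $(0,\frac12]$ without zeros, constant near $\frac12$, and equal to each of $\pm1,\pm\mathrm i$ on some interior subinterval. Increasing its modulus on those four subintervals changes its integral by any prescribed complex number. We can thus arrange $z_0'(\frac12)=0$, and then reflect.

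For $\tau\le1/64$, keep $z$ on $|x|\le\frac14$ and redefine it on $[\frac14,\frac34]$ as

$$z:=\kappa z_0+\frac{\tau z_0''}{\lambda^2-\lambda}.$$

By (21), this gives a smooth function on $\mathbb R/\mathbb Z$. On the new piece,

$$\mu_0=-z_{xx}/z_\tau=\kappa(4-2\eta\lambda)-\tau z_0''''/z_0''.$$

So $\operatorname{Re}\mu_0\ge\kappa$ and $|\mu_0|\le A$ remain true for small $\tau$. Finally, set $\zeta(x,t):=z(x,-\kappa t/3)$ and $\mu:=3\mu_0/\kappa$. ∎

## Appendix E: Proof of Theorem 3

We first prescribe the terrain gradient that each robot meets, then solve the error dynamics, and finally build a terrain under the resulting trajectories.

Fix $\eta\in(0,\frac18]$. We will choose a large $T\ge4$ and then a small $\epsilon\in(0,1]$, both independent of $N$. In this appendix, $C$ and $c$ depend only on $\eta$, $K$ and $\nu$.

**Step 1: The prescribed gradients.** Replace $\zeta$ by $N^\alpha\zeta(x/N,t/N^2)$ and $\mu$ by $\mu(x/N,t/N^2)$. These have period $N$ and satisfy (17) and (18), for $|x|\le N/2$, with the same constants. We work on $[t_0,-T]$, where $t_0:=-\tau_0N^2$. Let $N$ be so large that $t_0\le-2T$ and $N\ge2\sqrt T+1$. Assign to Robot $i$ the point $x_i:=i-(N+1)/2$.

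Define

$$b:=\frac{\mu-2}{\sqrt{\operatorname{Re}\mu-2}}\,\frac{\zeta_t}{|\zeta_t|},$$

and identify $\mathbb C$ with $\mathbb R^2$. Then $b\cdot\zeta_t=\sqrt{\operatorname{Re}\mu-2}\,|\zeta_t|$. By (17) and (18),

$$(2I+bb^\top)\zeta_t=\zeta_{xx},\qquad|b|\le A_0/\eta,\qquad|\partial_x^j\partial_t^lb|\le C_{jl}\,\ell^{-j-2l}.\tag{22}$$

Using $b$ itself as the gradient could create large height differences between neighbors. Since (22) is unchanged when $b$ is replaced by $-b$, we prevent this by occasional sign changes.

Let $\sigma(t)$ be the convolution of $\operatorname{sgn}\sin(\pi|t|^{3/4})$ with a smooth probability density supported in $[-\frac12,\frac12]$. Then $|\sigma|\le1$ and its derivatives are bounded. Let $\mathcal B$ be the set of times within $\frac12$ of a point $-j^{4/3}$, $j\in\mathbb N$. Outside $\mathcal B$ we have $\sigma^2=1$ and $\dot\sigma=0$. For $r\ge1$, the set $\mathcal B\cap[-2r,-r]$ has measure at most $Ar^{3/4}$.

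The gaps between the points $j^{4/3}$ increase, and an alternating sum of increasing lengths is bounded by the last one. So $\sigma$ has a primitive $\Sigma$ with $|\Sigma(t)|\le A|t|^{1/4}$ for $t\le-1$. Put

$$H(x,t):=\nu\,\Sigma(t)\,b^{(1)}(x,t)-\nu\int_{t_0}^t\Sigma(t')\,b_t^{(1)}(x,t')\,dt'.$$

By (22), for large $T$,

$$H_t=\nu\sigma b^{(1)},\qquad|H_x|\le C|t|^{-1/4}\le1.\tag{23}$$

**Step 2: An auxiliary system.** Solve (2) on the cycle with

$$J_i:=\begin{bmatrix}I_2\\ g_i^\top\end{bmatrix},\qquad g_i:=\sigma(t)\,b(x_i,t)+\frac{\Psi_i^{(3)}}{\nu}\begin{bmatrix}1\\0\end{bmatrix},\tag{24}$$

and initial data

$$\Phi_i(t_0)=0,\qquad y_i(t_0)=\epsilon\big(\zeta(x_i+1,t_0)-\zeta(x_i,t_0)\big).$$

By (18), $|y_i(t_0)|\le CN^{\eta-1/2}$. This is a smooth differential equation in $(y,\Phi)$. The sum $\sum_iV_i$ is nonincreasing for any matrices $J_i$, so the solution exists on $[t_0,-T]$.

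Let $\hat J_i$ be $J_i$ without the term containing $\Psi_i^{(3)}$. We compare the solution with

$$\hat y_i:=\epsilon\big(\zeta(x_i+1,t)-\zeta(x_i,t)\big),\qquad\hat s_i:=\epsilon\zeta_t(x_i,t),\qquad\hat\Psi_i=K\hat\Phi_i:=-\hat J_i\hat s_i,$$

and $\hat u_i:=\hat y_i-\hat y_{i-1}$. A tilde denotes the true quantity minus the hatted one. Then

$$\dot{\tilde y}_i=\tilde s_{i+1}-\tilde s_i,\qquad\tilde s_i=\tilde u_i+J_i^\top\tilde\Psi_i+\mathcal R_i,\qquad\dot{\tilde\Phi}_i=-\tilde\Psi_i-J_i\tilde s_i+\mathcal R_i',$$

where

$$\mathcal R_i=\hat u_i-(2I+\sigma^2bb^\top)\hat s_i+(J_i-\hat J_i)^\top\hat\Psi_i,\qquad\mathcal R_i'=(\hat J_i-J_i)\hat s_i-\dot{\hat\Phi}_i.$$

Write $\ell_i:=\ell(x_i,t)$. Taylor's formula gives $\hat u_i=\epsilon\zeta_{xx}+O(\epsilon\ell_i^{\alpha-4})$. Also $|J_i-\hat J_i|\le C(|\tilde\Psi_i|+\ell_i^{-1})$. Using (18) and (22), we obtain

$$|\mathcal R_i|+|\mathcal R_i'|\le C\epsilon\,\ell_i^{\alpha-2}\big(\ell_i^{-1}+\mathbf 1_{\mathcal B}(t)+|\tilde\Psi_i|\big).$$

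The energy of the difference satisfies

$$\frac d{dt}\sum_i\tilde V_i=\sum_i\big(-|\tilde s_i|^2-|\tilde\Psi_i|^2+\mathcal R_i\cdot\tilde s_i+\mathcal R_i'\cdot\tilde\Psi_i\big).$$

We have $\sum_i\ell_i^{2\alpha-4}\le C|t|^{\eta-1}$ and $\ell_i^{2\alpha-4}\le1/T$. For large $T$, it follows that

$$\frac d{dt}\sum_i\tilde V_i\le-\frac14\sum_i|\tilde\Psi_i|^2+C\epsilon^2|t|^{\eta-1}\big(|t|^{-1}+\mathbf 1_{\mathcal B}\big).$$

Initially, $\sum_i\tilde V_i\le C\epsilon^2|t_0|^{\eta-1}$. The forcing on $[-2r,-r]$ has integral at most $C\epsilon^2r^{\eta-1/4}$. These bounds are summable over $r=T,2T,4T,\dots$, because $\eta\le\frac18$. Hence

$$\max_t\sum_i|\tilde e_i|^2+\int_{t_0}^{-T}\sum_i|\tilde\Psi_i|^2dt\le C\epsilon^2T^{\eta-1/4}.\tag{25}$$

**Step 3: The errors reach a fixed size.** Since $|\hat\Psi_i|\ge|\hat s_i|$, the lower bound in (18) gives

$$\int_{-2T}^{-T}\sum_{|x_i|\le\sqrt T}|\hat\Psi_i|^2dt\ge c\,\epsilon^2T^\eta.$$

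Fix $T$ so large that this is at least four times the right side of (25). Then $|\Phi_i(t)|\ge c\,\epsilon T^{\eta/2-3/4}$ for some $i$ and $t$. By (3), $\dot q_i\le\frac14|u_i|^2-2k_-q_i$. Since $q_i(t_0)=0$, the coordination errors must reach a comparable size. Both lower bounds are independent of $N$.

On the other hand, (18) and (25) give $\|e\|_\infty\le C\epsilon$ on $[t_0,-T]$. Fix $\epsilon$ so small that, on this interval,

$$|y_i|\le\tfrac1{10},\qquad|s_i|\le\tfrac\nu{10},\qquad|\Phi_i|\le\tfrac12,\qquad|g_i|\le L:=2A_0/\eta.$$

**Step 4: The terrain.** For $1\le i\le N$, define

$$w_i(t):=(0,i)+\epsilon\zeta(x_i,t_0)+\int_{t_0}^t(\omega+s_i)\,dt',\qquad h_i(t):=H(x_i,t)-\Phi_i^{(3)}(t).$$

The curves $w_i$ have coordination errors $y_i$. By (2), (23) and (24),

$$\dot h_i=\nu\sigma b^{(1)}+\Psi_i^{(3)}+g_i\cdot s_i=g_i\cdot\dot w_i.\tag{26}$$

This compatibility between heights and gradients is the purpose of the last term in (24).

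Put $\Delta:=\nu|t-t'|+|i-j|$. The vector $w_i(t)-w_j(t')$ differs from $(\nu(t-t'),\,i-j)$ by at most $\Delta/10$. Together with (23) and (26), this gives

$$|w_i(t)-w_j(t')|\ge\Delta/2,\qquad|h_i(t)-h_j(t')|\le2L\Delta.$$

So the curves are at least $\frac12$ apart, and the prescribed heights are $4L$-Lipschitz on their union $\Gamma$. McShane's theorem [18] extends them to $\mathbb R^2$ with the same Lipschitz constant. Truncating this extension between $\pm\big(\max_{i,t}|h_i|-4L\operatorname{dist}(w,\Gamma)\big)_+$ gives a compactly supported $4L$-Lipschitz extension $F$.

It remains to smooth $F$ and give it the prescribed gradients. Since $\dot w_i^{(1)}\ge0.9\nu$, curve $i$ is a graph $w^{(2)}=\Gamma_i(w^{(1)})$. Regard $h_i$ and $g_i^{(2)}=\sigma b^{(2)}$ as functions of $w^{(1)}$ as well. By (2), (22), (24) and (26), the first two derivatives of these three functions are bounded by $C$. Extend them past the endpoints by their quadratic Taylor polynomials, and set

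$$F_i(w):=h_i(w^{(1)})+g_i^{(2)}(w^{(1)})\big(w^{(2)}-\Gamma_i(w^{(1)})\big).$$

By (26), $F_i=h_i$ and $\nabla F_i=g_i$ on curve $i$. Within distance $1$ of the curve, $|D^2F_i|\le C$. We can therefore choose $\varrho\le\frac18$, independent of $N$, such that $|\nabla F_i|\le2L$ within distance $\varrho$ of the curve.

Let $\psi_i$ be a smooth cutoff supported in that neighborhood and equal to $1$ near the curve, with $0\le\psi_i\le1$, $|\nabla\psi_i|\le A/\varrho$ and $|D^2\psi_i|\le A/\varrho^2$. Let $F_*$ be the mollification of $F$ at scale $\varrho$. Define

$$h^N:=F_*+\sum_i\psi_i\,(F_i-F_*).$$

The cutoffs have disjoint supports, on which $|F_i-F_*|\le10L\varrho$. Hence $h^N$ is a compactly supported $C^2$ function with

$$|\nabla h^N|\le AL,\qquad|D^2h^N|\le C,\qquad\nabla h^N(w_i(t))=g_i(t).$$

For $f=(w,h^N(w))$ we thus have $Df(w_i(t))=J_i(t)$. Set $p_i:=f(w_i)+\Phi_i$. By (2),

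$$\dot p_i=J_i(\omega+s_i)+\dot\Phi_i=J_i\omega-K\Phi_i,$$

so $(p_i,w_i)$ is an exact solution of (1).

Finally, translate the functions $h^N$, for $N\ge N_0$, so that their supports are at mutual distance at least $1$, and let $h$ be their sum. Translating each solution with its patch leaves its errors unchanged. The single terrain $f=(w,h(w))$ has bounded second derivatives and satisfies $|Df|\le C_1/\eta$ for an absolute $C_1\ge1$. Taking $\eta=C_1/M$ and shifting $t_0$ to $0$ completes the proof. ∎
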